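# The Certainty-Equivalent Work of a Quantum Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-averse agent values the fluctuating output of a Szilard engine at a Rényi divergence. We determine the corresponding value when the agent must carry out a prescribed finite-dimensional quantum channel, using Gibbs-preserving operations and an ideal weight that may be in a superposition of energies. For a known input that commutes with the Hamiltonian, the optimal certainty-equivalent work is a difference of two generalized free energies of reciprocal orders. For an adversarial input, the cost is the largest increase of one sandwiched Rényi free energy that the channel can cause. Both formulas are exact for a single use of a time-covariant channel, and asymptotically exact per copy for every channel. We also find the single-use optimum when the work must be recorded classically. For exact implementation of a time-covariant channel on a full-rank stationary input, recording costs an extensive amount of work unless an explicit symmetry holds. Finally, we show that Gibbs-preserving operations achieve the thermodynamic capacity of every channel causally, against an adaptive adversary, with logarithmic memory and no ideal weight.

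---

*Introduction.* The second law puts a price on information processing. For a macroscopic device, the price of an operation is the free energy that it adds to the system. For a single small system the work fluctuates, and no one number describes it until we say how the fluctuations are to be judged.

Arcos, Faist, Sagawa and Oppenheim [1] proposed to judge them by expected utility. They mapped a Szilard engine onto Kelly gambling [2] and showed that an agent with constant absolute risk aversion $r$ values the best protocol at the Rényi divergence of order $1/(1+r)$. This is one of the generalized free energies of Ref. [3].

That engine is classical, and it consumes its input. A logic gate or a measuring device must instead produce a prescribed output, with the right correlations to other systems. Fluctuating work then meets a quantum obstacle: a work value that depends on the input measures the input, and so disturbs the process being paid for.

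Here we find the certainty-equivalent work of a quantum process. The optimal protocol places a Kelly bet on the input, runs the channel, and pays for the image of the bet on the output. Both transfers are made in superposition, so that a sufficiently broad battery keeps almost no record of them. The matching upper bound comes from complex analysis. Gibbs preservation and expected utility bound one analytic function on the two edges of a strip, and the process is the value of that function at an interior point.

Several works have studied the cost of quantum processes. Refs. [4–6] found single-use costs for a sure payment and a tolerated error. Ref. [7] showed that many copies, processed jointly, cost the thermodynamic capacity per copy. Ref. [8] allowed an input-dependent cost in that limit, at the price of dephasing the process. Refs. [9,10] showed that unitary coupling to a bath can require more mean heat than Landauer's bound, and Ref. [11] characterized repeated use of a channel in a closed unitary device. Ref. [12] found the reliability of work extraction from quantum states, and Refs. [13] applied expected utility to fixed processes and to quantum batteries. Our battery is the weight of Refs. [14–16], and the reuse of its coherence is due to Åberg [15]. Rotations like those in our protocol appear in fluctuation theorems for channels [17], and our interpolation argument follows Pisier [18] and Beigi [19]. To our knowledge, the optimal certainty equivalents and the causal implementation below are new.

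*An engine with a prescribed output.* We set $k_BT=1$. Charlie hands Alice a system $X$, and she must return a system $X'$ by applying a channel $\mathcal E$. Both systems are finite dimensional, with Gibbs operators $\Gamma=e^{-H}$ and $\Gamma'=e^{-H'}$. We write $v$ and $v'$ for the numbers of distinct eigenvalues of $H$ and $H'$.

An operator is *stationary* if it commutes with the Hamiltonian. The channel is *time covariant* if $\mathcal E(\Gamma^{it}\cdot\Gamma^{-it})=\Gamma'^{it}\mathcal E(\cdot)\Gamma'^{-it}$ for all real $t$. For fully degenerate Hamiltonians, the usual model of computation, every state is stationary and every channel is time covariant.

Alice's battery is a weight with Hilbert space $L^2(\mathbb R)$ and energy $\hat h$. The shift $\Delta_w$ raises its energy by $w$. As usual, protocols commute with these shifts, so that the weight cannot serve as an entropy sink [14,16]. We take a protocol to be an operator
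$$\mathbb V=\sum_wV_w\otimes\Delta_w,\qquad\text{with symbol}\qquad V(z)=\sum_w e^{zw}V_w .$$
The sum runs over any finite set of real numbers. Each $V_w$ maps $X$ to $X'\otimes E$, where $E$ is a finite-dimensional environment that is discarded.

In the Fourier representation of the weight, $\Delta_w=e^{itw}$. Since $e^{s\hat h}\Delta_we^{-s\hat h}=e^{sw}\Delta_w$, the operator $e^{s\hat h}\mathbb Ve^{-s\hat h}$ acts as $V(s+it)$. A *protocol for* $\mathcal E$ satisfies, for all real $t$,
$$V(it)^\dagger V(it)=\mathbb 1,\tag{1}$$
$$\operatorname{Tr}_E\big[V(\tfrac12+it)\,\Gamma\,V(\tfrac12+it)^\dagger\big]\le\Gamma',\tag{2}$$
$$\operatorname{Tr}_E\big[V(0)\,\cdot\,V(0)^\dagger\big]=\mathcal E.\tag{3}$$
Equation (1) says that $\mathbb V$ is an isometry. Equation (2) is Gibbs preservation for system and weight, in the form used in Refs. [6,7]: $\operatorname{Tr}_E[\mathbb V(\Gamma\otimes e^{-\hat h})\mathbb V^\dagger]\le\Gamma'\otimes e^{-\hat h}$.

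To interpret Eq. (3), let $\mathcal E_t=\operatorname{Tr}_E[V(it)\cdot V(it)^\dagger]$. A battery in which $t$ has distribution $\mu$ induces the channel $\int\mathcal E_t\,d\mu(t)$. A wave packet that is broad in energy, with $\mu$ concentrated near zero, therefore implements $\mathcal E$ with arbitrarily small diamond-norm error. The protocol leaves $\mu$ unchanged, so the battery can be reused.

Alice has the utility of Ref. [1], $(1-e^{-rh})/r$ with $r>0$, and she applies it to the energy $h$ of her battery. This requires no definition of work as a random variable. Let $\mathcal S$ be the set of inputs that Charlie may choose. The certainty equivalent $W$ of a protocol is the largest sure payment that she never prefers to running it, whatever the input in $\mathcal S$ and whatever the state of the battery. Explicitly,
$$e^{-rW}=\sup_{t\in\mathbb R,\ \rho\in\mathcal S}\operatorname{Tr}\big[\rho\,V(-\tfrac r2+it)^\dagger V(-\tfrac r2+it)\big].\tag{4}$$
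We write $W_r(\mathcal E,\mathcal S)$ for the supremum of $W$ over protocols for $\mathcal E$. A negative value is a cost.

The worst case over batteries also arises without an adversary. Suppose that Alice repeats the protocol on fresh copies of $\rho$, with one Gaussian battery of any width. After $n$ rounds $\langle e^{-r\hat h}\rangle$ is the integral of the $n$th power of the trace in Eq. (4) against a fixed Gaussian. Her certainty equivalent per round thus tends to $W$.

*Utility maximization: a Kelly bet in superposition.* Throughout, $p=1+r$ and $\alpha=1/p$. We use the sandwiched Rényi divergence [20],
$$D_\beta(\sigma\|\Gamma)=\frac1{\beta-1}\ln\operatorname{Tr}\Big(\Gamma^{\frac{1-\beta}{2\beta}}\sigma\,\Gamma^{\frac{1-\beta}{2\beta}}\Big)^\beta ,$$
whose limit at $\beta=1$ is the relative entropy $D$.

Let $K:X\to X'\otimes E$ be a Stinespring isometry of $\mathcal E$. Alice chooses a bet $A>0$ on the input and an operator $C\ge\mathcal E(A)$ on the output, and runs
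$$V_{A,C}(z)=\Gamma'^{\,z}\,C^{-z}\,K\,A^{z}\,\Gamma^{-z}.\tag{5}$$
For stationary $A$ and $C$, this raises the weight by $\ln A-\ln\Gamma$, applies the channel, and lowers the weight by $\ln C-\ln\Gamma'$. The three steps are not separately free, but their product satisfies Eqs. (1)–(3). All proofs are given in the Supplementary Material (SM).

**Theorem 1 (known input).** Let $r>0$, let $\mathcal E$ be any channel, and let $\rho$ be a stationary state. Define the state $\rho_r\propto\rho^\alpha\Gamma^{1-\alpha}$ and
$$\boxed{\mathcal F_r=D_{\frac1{1+r}}(\rho\|\Gamma)-D_{1+r}\big(\mathcal E(\rho_r)\,\|\,\Gamma'\big)}\tag{6}$$
Then
$$\mathcal F_r-\ln v'\le W_r(\mathcal E,\rho)\le\mathcal F_r .$$
The upper bound is an equality if $\mathcal E(\rho_r)$ is stationary, and in particular if $\mathcal E$ is time covariant. For every channel, $W_r(\mathcal E^{\otimes n},\rho^{\otimes n})/n\to\mathcal F_r$.

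The state $\rho_r$ is the optimal bet of Ref. [1]. Theorem 1 shows that the same bet serves whatever process Alice has to carry out. The process enters only through the second term, which is the free energy of the processed bet at the reciprocal order. For a trivial output with $\Gamma'=1$ this term vanishes, and Eq. (6) reduces to the result of Ref. [1].

As a quantum example, consider erasing a system $S$ while preserving a memory $M$. Here $\mathcal E=\operatorname{Tr}_S$ and the Hamiltonians vanish. The cost of a single erasure is exactly
$$-W_r=\frac{\alpha}{1-\alpha}\ln\operatorname{Tr}\big(\operatorname{Tr}_S\rho_{SM}^\alpha\big)^{1/\alpha}=H^\uparrow_\alpha(S|M),\tag{7}$$
the Petz conditional Rényi entropy [21]. As $r\to0$ it tends to the conditional von Neumann entropy, which Ref. [4] obtains as a many-copy rate. As $r\to\infty$ it tends to the zero-error cost of Ref. [5].

*An adversarial input.* A gate must work on inputs that its operator does not know. We now let Charlie choose any state, with any coherence between energies, and write $W_r(\mathcal E)$ for the resulting optimum.

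**Theorem 2 (adversarial input).** Let $r>0$, let $\mathcal E$ be any channel, and define
$$\boxed{T_{1+r}(\mathcal E)=\max_\sigma\Big[D_{1+r}\big(\mathcal E(\sigma)\|\Gamma'\big)-D_{1+r}(\sigma\|\Gamma)\Big]}\tag{8}$$
Then
$$T_{1+r}(\mathcal E)\le-W_r(\mathcal E)\le T_{1+r}(\mathcal E)+\ln v'+\frac{\ln v}r .$$
The lower bound is an equality if $\mathcal E$ is time covariant. For every channel, $-W_r(\mathcal E^{\otimes n})/n\to T_{1+r}(\mathcal E)$.

Thus each generalized free energy of order above one sets the price of processes for one level of risk aversion. As $r\to0$, Eq. (8) tends to the thermodynamic capacity $T(\mathcal E)=\max_\sigma[D(\mathcal E(\sigma)\|\Gamma')-D(\sigma\|\Gamma)]$ of Ref. [7].

In this setting Eq. (4) is the operator inequality $\mathbb V^\dagger e^{-r\hat h}\mathbb V\le e^{-rW}e^{-r\hat h}$. It holds even for inputs entangled with the battery. The guarantees for individual gates therefore add along any circuit powered by one battery.

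*The cost of reading the battery.* Call a protocol *recorded* if the environment keeps the value of $w$, so that $V_w=\tilde V_w\otimes|w\rangle$. This describes a battery whose energy is measured before and after the process. Work is then an ordinary random variable, and Eq. (4) is the usual certainty equivalent. We write $W_r^{\rm rec}$ for the optimum over recorded protocols.

Alice now plays the game of Ref. [1] on the environment. The role of the prior is taken by $\omega(\rho)$, and a bookmaker, Bob, chooses the odds $\mathcal G(\tau)$ by choosing a state $\tau$ on $X'$:
$$\omega(\rho)=\operatorname{Tr}_{X'}[K\rho K^\dagger],\qquad \mathcal G(\tau)=\operatorname{Tr}_{X'}\big[\Gamma'^{-1/2}\tau\,\Gamma'^{-1/2}K\Gamma K^\dagger\big].$$
Let $D^{\rm M}_\alpha$ be the measured Rényi divergence, that is, the classical divergence maximized over measurements.

**Theorem 3 (recorded work).** Let $r>0$.

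(a) For every channel and every compact convex set $\mathcal S$ of inputs,
$$\boxed{W^{\rm rec}_r(\mathcal E,\mathcal S)=\min_{\rho\in\mathcal S,\ \tau}D^{\rm M}_{\frac1{1+r}}\big(\omega(\rho)\,\|\,\mathcal G(\tau)\big)}\tag{9}$$

(b) Suppose that $\rho>0$, and that $\rho$ and $\mathcal E(\rho_r)$ are stationary. Put $u_t=(\rho_r\Gamma^{-1})^{it}$ and $u'_t=(\mathcal E(\rho_r)\Gamma'^{-1})^{it}$. If
$$\mathcal E(u_t\cdot u_t^\dagger)=u'_t\,\mathcal E(\cdot)\,u_t'^\dagger\quad\text{for all }t,\tag{10}$$
then $W_r^{\rm rec}(\mathcal E,\rho)=\mathcal F_r$. Otherwise there is a $\delta>0$ such that $W_r^{\rm rec}(\mathcal E^{\otimes n},\rho^{\otimes n})\le n(\mathcal F_r-\delta)$ for all $n\ge1$.

Classical processes with classical inputs satisfy Eq. (10), so reading the battery is free for them. A symmetry of this kind is assumed in the fluctuation theorem of Ref. [22]. Minimizations over two channel outputs, as in Eq. (9), also occur in adversarial channel discrimination [23].

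For erasure with a memory, $\mathcal G(\tau)=\mathbb 1_S$, and Eq. (9) gives the unconditional Rényi entropy $H_\alpha(S)$ as the cost. If the channel must be exact, reading the battery thus forfeits the whole benefit of the memory in Eq. (7).

Equation (9) is continuous in the channel, so a single-use gap survives a sufficiently small error. The extensive gap in part (b) concerns exact implementation. It does not apply when a fixed error is tolerated as $n\to\infty$.

*An adaptive adversary.* The bet (5) also has a consequence in the standard framework of sure payments, with no ideal weight. There, a completely positive, trace-nonincreasing step $\mathcal T$ costs work $c$ if $\mathcal T(\Gamma_{\rm in})\le e^c\,\Gamma_{\rm out}$ [6,7]. The protocols of Ref. [7] reach the rate $T(\mathcal E)$ by acting jointly on all $n$ inputs. They cannot be used when a later input depends on an earlier output.

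A *causal simulator* returns each output before it receives the next input. It may carry a finite-dimensional memory, whose Hamiltonian may change between rounds. Every step is charged, including the preparation and disposal of the memory. The error is the largest trace distance by which an adaptive Charlie, with his own quantum memory, can distinguish the simulator from $n$ uses of $\mathcal E$.

**Theorem 4 (causal implementation).** Every channel has causal simulators of $n$ uses with vanishing error, $O(\log n)$ qubits of memory, and total cost
$$\boxed{n\,T(\mathcal E)+o(n)}\tag{11}$$
No smaller rate is possible.

The simulator prepares its own coherent battery. With a suitable bet the mean work is the same for every input, and a battery of sublinear width then hides the remaining fluctuations from Charlie.

*Conclusions.* We have extended the correspondence between gambling and work extraction to engines that must produce a prescribed quantum output. Generalized free energies of order below one value the input, and those of order above one price the output. For time-covariant channels with stationary or adversarial inputs, these values are exact in a single use, with no smoothing.

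The results assume risk aversion and Gibbs-preserving operations. We do not claim that thermal operations attain them in general, since Gibbs-preserving maps can be costly to realize in that way [24]. Two cases remain open for a coherent battery under Eq. (4). One is the exact single-use value of a general noncovariant channel, and the other is the value of a known input with coherence between energies.

## References

[1] M. Arcos, P. Faist, T. Sagawa, and J. Oppenheim, Adversarial thermodynamics, arXiv:2510.08298.

[2] J. L. Kelly, Bell Syst. Tech. J. **35**, 917 (1956); C. Bleuler, A. Lapidoth, and C. Pfister, Entropy **22**, 316 (2020).

[3] F. Brandão, M. Horodecki, N. Ng, J. Oppenheim, and S. Wehner, Proc. Natl. Acad. Sci. USA **112**, 3275 (2015).

[4] L. del Rio, J. Åberg, R. Renner, O. Dahlsten, and V. Vedral, Nature **474**, 61 (2011).

[5] P. Faist, F. Dupuis, J. Oppenheim, and R. Renner, Nat. Commun. **6**, 7669 (2015).

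[6] P. Faist and R. Renner, Phys. Rev. X **8**, 021011 (2018).

[7] P. Faist, M. Berta, and F. Brandão, Phys. Rev. Lett. **122**, 200601 (2019); Thermodynamic implementations of quantum processes, arXiv:1911.05563.

[8] P. Faist, Universal thermodynamic implementation of a process with a variable work cost, arXiv:2601.20155.

[9] Ç. Aksak and S. Turgut, J. Phys. A **44**, 275304 (2011).

[10] D. J. Bedingham and O. J. E. Maroney, New J. Phys. **18**, 113050 (2016).

[11] S. Douglas, Bath dimension and initial entropy for closed repeated use of a quantum channel, arXiv:2609.18267.

[12] K. Watanabe, B. Regula, M. Tomamichel, and R. Takagi, Reliability of asymptotic work extraction, arXiv:2606.06318.

[13] A. F. Ducuara, P. Skrzypczyk, F. Buscemi, P. Sidajaya, and V. Scarani, Phys. Rev. Lett. **131**, 197103 (2023); G. Francica and L. Dell'Anna, Phys. Rev. E **109**, 044119 (2024).

[14] P. Skrzypczyk, A. J. Short, and S. Popescu, Nat. Commun. **5**, 4185 (2014).

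[15] J. Åberg, Phys. Rev. Lett. **113**, 150402 (2014).

[16] Á. M. Alhambra, L. Masanes, J. Oppenheim, and C. Perry, Phys. Rev. X **6**, 041017 (2016).

[17] H. Kwon and M. S. Kim, Phys. Rev. X **9**, 031029 (2019).

[18] G. Pisier, Mem. Amer. Math. Soc. **122**, no. 585 (1996).

[19] S. Beigi, J. Math. Phys. **54**, 122202 (2013).

[20] M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and M. Tomamichel, J. Math. Phys. **54**, 122203 (2013); M. M. Wilde, A. Winter, and D. Yang, Commun. Math. Phys. **331**, 593 (2014).

[21] M. Tomamichel, *Quantum Information Processing with Finite Resources* (Springer, 2016).

[22] G. Manzano, J. M. Horowitz, and J. M. R. Parrondo, Phys. Rev. E **92**, 032129 (2015).

[23] K. Fang, H. Fawzi, and O. Fawzi, Adversarial quantum channel discrimination (2025).

[24] R. Alexander, Gibbs-preserving covariant maps requiring large amounts of free energy, arXiv:2612.02405.

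[25] I. Devetak, M. Junge, C. King, and M. B. Ruskai, Commun. Math. Phys. **266**, 37 (2006).

[26] M. Berta, O. Fawzi, and M. Tomamichel, Lett. Math. Phys. **107**, 2239 (2017).

[27] S. Kurdziałek, W. Górecki, F. Albarelli, and R. Demkowicz-Dobrzański, Phys. Rev. Lett. **131**, 090801 (2023).

---

# Supplementary Material

## A. Notation and standard facts

Powers and logarithms of positive semidefinite operators are taken on their supports, and $\|\cdot\|_p$ is the Schatten norm. We abbreviate $s=1-\alpha$, so that $s=r\alpha$ and $sp=r$. An *exponential polynomial* is a finite sum $\sum_we^{zw}M_w$ with real $w$ and matrix coefficients. Such a function is entire and is bounded on every vertical strip.

Let $\mathcal P$ and $\mathcal P'$ be the pinchings onto the eigenspaces of $H$ and $H'$. They contract Schatten norms, and for $Y\ge0$ they satisfy $Y\le v\,\mathcal P(Y)$ and $Y\le v'\,\mathcal P'(Y)$ [21]. For $n$ copies, $v$ and $v'$ grow polynomially in $n$.

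The Petz divergence $\bar D_\beta(\sigma\|G)=(\beta-1)^{-1}\ln\operatorname{Tr}\sigma^\beta G^{1-\beta}$ is additive and increases with $\beta$. It is at least $D_\beta$, and for $0<\beta<1$ it obeys data processing [21].

## B. General protocol for a prescribed process

**Lemma 1.** If $A>0$ and $C\ge\mathcal E(A)$, then $V_{A,C}$ is a protocol for $\mathcal E$.

*Proof.* The spectral decompositions of its four factors show that $V_{A,C}$ is an exponential polynomial with at most $(\dim X\dim X')^2$ terms. Since $A>0$, the range of $K$ lies in $\operatorname{supp}\mathcal E(A)\otimes E$, and hence in $\operatorname{supp}C\otimes E$. This gives Eqs. (1) and (3).

For $\operatorname{Re}z=\frac12$ we have $A^z\Gamma^{-z}\,\Gamma\,\Gamma^{-\bar z}A^{\bar z}=A$. The left side of Eq. (2) is therefore
$$\Gamma'^zC^{-z}\,\mathcal E(A)\,C^{-\bar z}\Gamma'^{\bar z}\le\Gamma'^z\Gamma'^{\bar z}=\Gamma'.\qquad\square$$

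## C. Derivation of the work bound

**Lemma 2.** Let $V$ be an exponential polynomial that satisfies Eq. (2), and put $\mathcal N=\operatorname{Tr}_E[V(0)\cdot V(0)^\dagger]$. Let $R$ be an exponential polynomial with values in the operators on $X$. Suppose that

- $R(z)R(z)^\dagger\le\Gamma$ for $\operatorname{Re}z=\frac12$, and
- $\|V(z)R(z)\|_2^2\le m$ for $\operatorname{Re}z=-\frac r2$.

Then
$$\big\|\Gamma'^{-s/2}\,\mathcal N\big(R(0)R(0)^\dagger\big)\,\Gamma'^{-s/2}\big\|_p^p\le m.\tag{12}$$

*Proof.* Put $\theta=(2z+r)/p$. Then $\operatorname{Re}\theta=0$ on the line $\operatorname{Re}z=-\frac r2$, $\operatorname{Re}\theta=1$ on the line $\operatorname{Re}z=\frac12$, and $\theta=s$ at $z=0$. For a state $\tau>0$ on $X'$, define
$$f(z)=\tau^{\theta/2}\,\Gamma'^{-\theta/2}\,V(z)R(z).$$
On the first line the two leading factors are unitary, so $\|f\|_2^2\le m$. On the second line, Eq. (2) gives
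$$\|f\|_2^2\le\operatorname{Tr}\big[\tau^{\theta/2}\Gamma'^{-\theta/2}\,\Gamma'\,\Gamma'^{-\bar\theta/2}\tau^{\bar\theta/2}\big]=\operatorname{Tr}\tau=1.$$
Hadamard's three-lines theorem now yields $\|f(0)\|_2^2\le m^{1-s}=m^{1/p}$.

Let $Z$ be the operator inside the norm in Eq. (12). Then $\|f(0)\|_2^2=\operatorname{Tr}[\tau^sZ]$. Since $s+1/p=1$, the supremum of this trace over $\tau$ is $\|Z\|_p$. $\square$

The lemma does not use Eq. (1). Note also that the shifted symbol $V(z+it)$ has the same certainty equivalent as $V(z)$. By convexity of the norm, the upper bounds on $W$ derived below hold for every channel $\int\mathcal E_t\,d\mu(t)$ that the protocol induces. Choosing a different battery state in Eq. (3) would therefore not help Alice to exceed them.

## D. The certainty equivalent for a known input

*Proof of Theorem 1.* Put $A=\rho^\alpha\Gamma^s$, $B=\mathcal E(A)$ and $\tilde B=\Gamma'^{-s/2}B\,\Gamma'^{-s/2}$. Since $\operatorname{Tr}A=e^{-sD_\alpha(\rho\|\Gamma)}$, Eq. (6) reads
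$$e^{-r\mathcal F_r}=\|\tilde B\|_p^p .$$

*Upper bound.* Take any protocol with certainty equivalent $W$, and let $R(z)=\rho^{(1-\theta)/2}\Gamma^{\theta/2}$. Because $\rho$ commutes with $\Gamma$, the operator $RR^\dagger$ equals $\rho$ for $\operatorname{Re}z=-\frac r2$, is at most $\Gamma$ for $\operatorname{Re}z=\frac12$, and equals $A$ at $z=0$. Lemma 2 applies with $m=e^{-rW}$ and gives $W\le\mathcal F_r$.

*Lower bound.* Suppose first that $\rho>0$, and use $V_{A,C}$. For $\operatorname{Re}z=-\frac r2$,
$$A^z\Gamma^{-z}\rho\,\Gamma^{-\bar z}A^{\bar z}=\rho A^{-r}\Gamma^r=A.$$
The trace in Eq. (4) is thus $\operatorname{Tr}[\Gamma'^{-r}C^{-z}BC^{-\bar z}]$. We make two choices of $C$.

For $C=B$, the trace equals $\operatorname{Tr}[\Gamma'^{-r}B^p]$ for every $t$. Hence
$$W_r(\mathcal E,\rho)\ge D_\alpha(\rho\|\Gamma)-\bar D_p(\mathcal E(\rho_r)\|\Gamma').\tag{13}$$
The right side is $\mathcal F_r$ when $B$ is stationary. This holds for time-covariant $\mathcal E$, because $A$ is stationary.

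For $C=v'\mathcal P'(B)$, the trace equals
$$v'^r\operatorname{Tr}[\Gamma'^{-r}\mathcal P'(B)^p]=v'^r\|\mathcal P'(\tilde B)\|_p^p\le v'^r\|\tilde B\|_p^p .$$
Hence $W_r\ge\mathcal F_r-\ln v'$.

For singular $\rho$, build the protocols from $\rho+\eta\mathbb 1$. The trace in Eq. (4) is monotone in $\rho$, so both bounds follow as $\eta\to0$. Finally, $\mathcal F_r$ is additive, and $\ln v'=O(\ln n)$ for $n$ copies. This gives the per-copy limit. $\square$

## E. The certainty equivalent for an adversarial input

For a completely positive map $\Psi$, let $N(\Psi)=\max\{\operatorname{Tr}\Psi(Y)^p:Y\ge0,\ \operatorname{Tr}Y^p=1\}$. Define
$$\Phi(Y)=\Gamma'^{-s/2}\,\mathcal E\big(\Gamma^{s/2}Y\Gamma^{s/2}\big)\,\Gamma'^{-s/2}.$$
Substituting $\sigma\propto\Gamma^{s/2}Y\Gamma^{s/2}$ in Eq. (8) gives $N(\Phi)=e^{rT_p(\mathcal E)}$.

**Lemma 3.** If $c>N(\Psi)$, there is a $Y>0$ such that
$$\Psi^\dagger\big(\Psi(Y)^r\big)\le c\,Y^r.\tag{14}$$
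If $\Psi=\Psi\circ\mathcal P$, then $Y$ can be taken stationary.

*Proof.* The function $\operatorname{Tr}\Psi(Y)^p-c\operatorname{Tr}Y^p+\operatorname{Tr}\ln Y$ tends to $-\infty$ at infinity and at the boundary of the positive cone. It therefore has a maximizer $Y>0$, at which
$$p\,\Psi^\dagger(\Psi(Y)^r)-pc\,Y^r+Y^{-1}=0 .$$
This implies Eq. (14). If $\Psi=\Psi\circ\mathcal P$, maximize over stationary $Y$ only. The gradient displayed above is then itself stationary, so it still vanishes. $\square$

*Proof of Theorem 2.*

*Lower bound on the cost.* Let $Y>0$ with $\operatorname{Tr}Y^p=1$, and put $R(z)=\Gamma^{\theta/2}Y^{p(1-\theta)/2}$. The operator $RR^\dagger$ is a state for $\operatorname{Re}z=-\frac r2$, equals $\Gamma$ for $\operatorname{Re}z=\frac12$, and equals $\Gamma^{s/2}Y\Gamma^{s/2}$ at $z=0$. Lemma 2 gives $\operatorname{Tr}\Phi(Y)^p\le e^{-rW}$ for every protocol. Taking the supremum over $Y$ yields $-W\ge T_p(\mathcal E)$.

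*Upper bound on the cost.* Fix $c>N(\Phi)$. Apply Lemma 3 to $\Psi=\mathcal P'\circ\Phi\circ\mathcal P$, which has $N(\Psi)\le N(\Phi)$. We obtain a stationary $Y>0$ such that $Z=\mathcal P'(\Phi(Y))$ satisfies $\mathcal P(\Phi^\dagger(Z^r))\le cY^r$. The pinching inequalities give
$$\Phi(Y)\le v'Z,\qquad\Phi^\dagger(Z^r)\le v\,c\,Y^r.\tag{15}$$

Set $A=\Gamma^sY$ and $C=v'\Gamma'^sZ$. Both are stationary. The first inequality in Eq. (15) says that $C\ge\mathcal E(A)$, and the second gives
$$\mathcal E^\dagger(C^r\Gamma'^{-r})=v'^r\,\Gamma^{-s/2}\Phi^\dagger(Z^r)\,\Gamma^{-s/2}\le v\,v'^rc\,A^r\Gamma^{-r}.$$
For $\operatorname{Re}z=-\frac r2$, it follows that
$$V_{A,C}(z)^\dagger V_{A,C}(z)=(A^z\Gamma^{-z})^\dagger\,\mathcal E^\dagger(C^r\Gamma'^{-r})\,A^z\Gamma^{-z}\le v\,v'^rc\,\mathbb 1 .$$
Letting $c\downarrow N(\Phi)$ proves the bound.

If $\mathcal E$ is time covariant, then $\Phi$ and $\Phi^\dagger$ map stationary operators to stationary operators. Equation (15) then holds with $v$ and $v'$ replaced by one, and the two bounds coincide.

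*Many copies.* It remains to show that $N(\Phi^{\otimes n})=N(\Phi)^n$. This is known [25], and it also follows from the lemmas. Product inputs give "$\ge$".

For "$\le$", fix $c>N(\Phi)$ and take $Y$ from Lemma 3 with $\Psi=\Phi$. Write $\Phi=\operatorname{Tr}_E[J\cdot J^\dagger]$ and put $V(z)=(\Phi(Y)^{-z}JY^z)^{\otimes n}$. This function satisfies Eq. (2) with identity operators in place of $\Gamma$ and $\Gamma'$. By Eq. (14), $V^\dagger V\le c^n\mathbb 1$ for $\operatorname{Re}z=-\frac r2$. Lemma 2, applied as in the first step, gives $N(\Phi^{\otimes n})\le c^n$.

Hence $T_p(\mathcal E^{\otimes n})=nT_p(\mathcal E)$. The correction terms are $O(\ln n)$, which gives the per-copy limit. $\square$

## F. Recorded work

For a recorded protocol, put $\mathcal E_w=\operatorname{Tr}_E[V_w\cdot V_w^\dagger]$. All cross terms vanish, and Eqs. (1)–(4) become
$$\sum_w\mathcal E_w=\mathcal E,\qquad\sum_we^w\mathcal E_w(\Gamma)\le\Gamma',\qquad e^{-rW}=\max_{\rho\in\mathcal S}\sum_we^{-rw}\operatorname{Tr}\mathcal E_w(\rho).\tag{16}$$

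*Proof of Theorem 3(a).* We use the Radon–Nikodym theorem for completely positive maps. It states that the decompositions of $\mathcal E$ into completely positive parts are exactly those of the form $\mathcal E_w=\operatorname{Tr}_E[M_wK\cdot K^\dagger]$, with $\{M_w\}$ a measurement (POVM) on $E$. Write
$$P_w=\operatorname{Tr}M_w\omega(\rho),\qquad Q_w=\operatorname{Tr}M_w\mathcal G(\tau),$$
$$a=\max_{\rho\in\mathcal S}\sum_we^{-rw}P_w,\qquad b=\max_\tau\sum_we^wQ_w .$$
The Gibbs condition in Eq. (16) is $b\le1$, and $e^{-rW}=a$. Let $q=\max_{\rho,\tau}\inf_M\sum_wP_w^\alpha Q_w^s$, so that the right side of Eq. (9) is $-s^{-1}\ln q$.

Hölder's inequality gives $\sum_wP_w^\alpha Q_w^s\le a^\alpha b^s$. Every recorded protocol therefore has $q\le e^{-sW}$, which is the upper bound.

For the lower bound, consider
$$\Lambda=\sum_w\big(\alpha\,e^{-rw}P_w+s\,e^wQ_w\big).$$
It is affine in $(\rho,\tau)$, which ranges over a compact convex set. It is also linear in the pair of operators $(\sum_we^{-rw}M_w,\sum_we^wM_w)$, and these pairs form a convex set because measurements can be mixed.

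For $P,Q\ge0$ we have $\inf_w(\alpha e^{-rw}P+se^wQ)=P^\alpha Q^s$. Optimizing the label of each outcome and applying Sion's minimax theorem thus gives
$$\inf_M(\alpha a+sb)=\inf_M\max_{\rho,\tau}\Lambda=\max_{\rho,\tau}\inf_M\Lambda=q .$$
Choose $M$ with $\alpha a+sb\le q+\eta$, and subtract $\ln b$ from every label. The result satisfies the Gibbs condition. It has
$$e^{-rW}=ab^r=(a^\alpha b^s)^p\le(q+\eta)^p,$$
and letting $\eta\to0$ proves Eq. (9). $\square$

Projective measurements suffice in $D^{\rm M}_\alpha$ [26], and $K$ can be chosen continuously in $\mathcal E$ from the square root of the Choi matrix. So $q$ is a max–min of a continuous function over compact sets. This proves the continuity stated in the main text.

Part (b) needs a strict form of data processing.

**Lemma 4.** Let $\omega_w\ge0$ be finitely many nonzero operators, and let $g_w>0$ be distinct numbers. Put $\omega=\sum_w\omega_w$ and $G=\sum_wg_w\omega_w$. Then
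$$\operatorname{Tr}\omega^\alpha G^s\ge\sum_wg_w^s\operatorname{Tr}\omega_w,$$
and the inequality is strict unless the $\omega_w$ have mutually orthogonal supports.

*Proof.* We use the standard variational formula for the parallel sum. Restrict to the common support of $\omega$ and $G$. For $\lambda>0$ define
$$f(\lambda)=\min_Z\sum_w\Big(\lambda\|(\mathbb 1-Z)\sqrt{\omega_w}\|_2^2+g_w\|\sqrt{\omega_w}\,Z\|_2^2\Big).$$
The sum equals $\lambda\operatorname{Tr}[(\mathbb 1-Z)\omega(\mathbb 1-Z)^\dagger]+\operatorname{Tr}[Z^\dagger GZ]$. Write $\omega=\sum_jx_j|e_j\rangle\langle e_j|$ and $G=\sum_iy_i|e'_i\rangle\langle e'_i|$. Minimizing over each entry $\langle e'_i|Z|e_j\rangle$ gives
$$f(\lambda)=\sum_{i,j}|\langle e'_i|e_j\rangle|^2\frac{\lambda x_jy_i}{\lambda x_j+y_i}.$$

Now put $\zeta_w=\operatorname{Tr}[Z\omega_w]/\operatorname{Tr}\omega_w$. By the Cauchy–Schwarz inequality, the $w$th summand is at least
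$$\big(\lambda|1-\zeta_w|^2+g_w|\zeta_w|^2\big)\operatorname{Tr}\omega_w\ge\frac{\lambda g_w}{\lambda+g_w}\operatorname{Tr}\omega_w .$$
Equality throughout requires $Z\sqrt{\omega_w}=\sqrt{\omega_w}Z=\frac\lambda{\lambda+g_w}\sqrt{\omega_w}$. If this holds for two labels $w\ne w'$, then evaluating $\sqrt{\omega_w}Z\sqrt{\omega_{w'}}$ in both ways gives $\sqrt{\omega_w}\sqrt{\omega_{w'}}=0$.

So $f(\lambda)\ge\sum_w\frac{\lambda g_w}{\lambda+g_w}\operatorname{Tr}\omega_w$, strictly for every $\lambda$ unless the supports are orthogonal. The lemma follows on integrating with
$$x^\alpha y^s=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{\lambda xy}{\lambda x+y}\,\lambda^{-1-\alpha}\,d\lambda.\qquad\square$$

*Proof of Theorem 3(b).* Take $A$ and $B$ as in Appendix D, and let $m=\operatorname{Tr}[B^p\Gamma'^{-r}]=e^{-r\mathcal F_r}$. Let $\Pi_x$ and $\Pi'_y$ be the spectral projections of $A\Gamma^{-1}$ and $B\Gamma'^{-1}$ for the eigenvalues $e^x$ and $e^y$. Then
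$$V_{A,B}(z)=\sum_we^{zw}K_w,\qquad K_w=\sum_{x-y=w}\Pi'_yK\,\Pi_x .$$
For this protocol, condition (10) says exactly that $\mathcal E_t=\mathcal E$ for all $t$.

Suppose that it holds. Average over $t$ the identity $\mathcal E_t=\mathcal E$, the inequality (2), and the trace in Eq. (4), which is constantly $m$. The averaging removes the cross terms. Hence the maps $\operatorname{Tr}_E[K_w\cdot K_w^\dagger]$ satisfy Eq. (16) with $W=\mathcal F_r$. Theorem 1 shows that no protocol does better.

Suppose that it fails, and put $\omega_w=\operatorname{Tr}_{X'}[K_w\rho K_w^\dagger]$. Since $\rho>0$, the range of $K_w$ lies in $X'\otimes\operatorname{supp}\omega_w$. If these supports were mutually orthogonal, $\mathcal E_t$ would have no cross terms and would be constant in $t$. So they are not mutually orthogonal.

Let Bob choose $\tau=B^p\Gamma'^{-r}/m$. Then
$$\Gamma'^{-1/2}\tau\,\Gamma'^{-1/2}=(B\Gamma'^{-1})^p/m,\qquad\Gamma=\rho\,(A\Gamma^{-1})^{-p}.$$
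The state $\rho$ commutes with each $\Pi_x$, and the trace over $X'$ removes terms with $y\ne y'$. Therefore
$$\omega(\rho)=\sum_w\omega_w,\qquad m\,\mathcal G(\tau)=\sum_we^{-pw}\omega_w,\qquad\sum_we^{-rw}\operatorname{Tr}\omega_w=m .$$
The last identity is the $t$-average of the trace in Eq. (4).

Lemma 4 with $g_w=e^{-pw}$ gives $\operatorname{Tr}[\omega(\rho)^\alpha\mathcal G(\tau)^s]>m^\alpha$. Equivalently,
$$\delta:=\mathcal F_r-\bar D_\alpha\big(\omega(\rho)\|\mathcal G(\tau)\big)>0 .$$
For $n$ copies, insert $\tau^{\otimes n}$ in Eq. (9). Data processing and additivity of $\bar D_\alpha$ give $W_r^{\rm rec}(\mathcal E^{\otimes n},\rho^{\otimes n})\le n(\mathcal F_r-\delta)$. $\square$

## G. Causal implementation at the thermodynamic capacity

*Proof of Theorem 4.* A causal simulator of total cost $c_{\rm tot}$ defines a block map with $\mathcal T(\Gamma^{\otimes n})\le e^{c_{\rm tot}}\Gamma'^{\otimes n}$. Ref. [7] shows that such maps need a rate of at least $T(\mathcal E)$ to approximate $\mathcal E^{\otimes n}$ with vanishing diamond-norm error. It remains to construct the simulator. Fix $c>T(\mathcal E)$. Implied constants below may depend on $c$ and on the channel.

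*A bet with input-independent mean work.* For $A>0$ write $B=\mathcal E(A)$, whose support does not depend on $A$. The function
$$\operatorname{Tr}B(\ln B-\ln\Gamma')-\operatorname{Tr}A(\ln A-\ln\Gamma)-c\operatorname{Tr}A+\operatorname{Tr}\ln A$$
is at most $(T(\mathcal E)-c)\operatorname{Tr}A+\operatorname{Tr}\ln A$, because its first two terms together are homogeneous of degree one. It therefore has a maximizer $A>0$, at which
$$\mathcal E^\dagger(\ln B-\ln\Gamma')-\ln A+\ln\Gamma-c\,\mathbb 1+A^{-1}=0.\tag{17}$$

Put $A'=Ae^{-A^{-1}}\le A$ and $V(z)=e^{cz}V_{A',B}(z)$. By Lemma 1, $V$ satisfies Eqs. (1) and (3), and it satisfies Eq. (2) with $e^c\Gamma'$ on the right. Equation (17) says that $V(0)^\dagger V'(0)=0$, where $V'$ is the derivative. Hence there are constants $a$ and $b$ with
$$\|V'(it)\|\le a,\qquad\|V(it)^\dagger V'(it)\|\le b|t|\qquad\text{for all }t.\tag{18}$$

*The simulator.* Let $0<\varepsilon<1$ and $L=\sqrt n/\varepsilon$. Fix a smooth normalized function $\phi$ supported on $[-1,1]$. Alice prepares a weight in the state $\phi_L(h)=L^{-1/2}\phi(h/L)$ and applies $\mathbb V$ in each round. At the end she tests whether $\hat h\ge-L/\varepsilon$ and discards the weight. A failed test counts as an error.

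*Memory.* After $k$ rounds the weight lies in the space $M_k$ spanned by the vectors $\Delta_u\phi_L$, where $u$ is a sum of $k$ exponents of $V$. By the count in Lemma 1,
$$\dim M_k\le(n+1)^{(\dim X\dim X')^2},$$
whatever the value of $c$. We take $M_k$ as the memory. With $P_k$ the projection onto $M_k$, we assign it the Gibbs operator $\Gamma_k=(P_ke^{\hat h}P_k)^{-1}$. This is well defined because all vectors in $M_k$ have compact support. By construction, $J_k=e^{\hat h/2}\Gamma_k^{1/2}$ is an isometry from $M_k$ into $L^2(\mathbb R)$.

*Cost.* Let $O=\operatorname{Tr}_E[\mathbb V(\Gamma\otimes\Gamma_{k-1})\mathbb V^\dagger]$, an operator on $X'\otimes M_k$. Let $\mathbb V_{1/2}=e^{\hat h/2}\mathbb Ve^{-\hat h/2}$. Then
$$J_k\Gamma_k^{-1/2}O\,\Gamma_k^{-1/2}J_k^\dagger=\operatorname{Tr}_E\big[\mathbb V_{1/2}(\Gamma\otimes J_{k-1}J_{k-1}^\dagger)\mathbb V_{1/2}^\dagger\big]\le e^c\,\Gamma'\otimes\mathbb 1 .$$
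Compressing by $J_k$ gives $O\le e^c\,\Gamma'\otimes\Gamma_k$, so each round costs at most $c$.

Preparing the memory costs $\ln\langle\phi_L|e^{\hat h}|\phi_L\rangle\le L$. The projection $\Theta$ of the final test obeys $\Theta\le e^{L/\varepsilon}e^{\hat h}$, so disposal costs $\ln\operatorname{Tr}[\Theta\Gamma_n]\le L/\varepsilon+\ln\dim M_n$. The total cost is at most
$$nc+O(\sqrt n/\varepsilon^2).$$

*Error.* Purify Charlie's strategy and keep all the environments. At a fixed value of $t$, the joint vector after $k$ rounds is $\psi_k(t)=V(it)U_k\psi_{k-1}(t)$, where the $U_k$ are Charlie's isometries. The ideal experiment corresponds to $t=0$.

We bound $d_k=\|\partial_t\psi_k(t)\|$ by the recursion used in adaptive metrology [27]. By Eq. (18), $d_0=0$ and
$$d_k^2\le d_{k-1}^2+2b|t|\,d_{k-1}+a^2 .$$
Induction gives $d_k\le a\sqrt k+bk|t|$.

In the state $\phi_L$, the variable $t$ has second moment $O(L^{-2})$. Before the final test, the trace distance from the ideal experiment is therefore at most
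$$\int\|\psi_n(t)-\psi_n(0)\|\,d\mu(t)=O\big(\sqrt n/L+n/L^2\big)=O(\varepsilon).$$

The final joint wave function is $\hat\phi_L(t)\psi_n(t)$, and $\hat h$ acts on it as $\partial_t$ up to a phase. Hence
$$\langle\hat h^2\rangle^{1/2}\le L+a\sqrt n+O(n/L)=O(L).$$
By Chebyshev's inequality, the test fails with probability $O(\varepsilon^2)$. Both estimates are uniform in Charlie's strategy.

With $\varepsilon=n^{-1/8}$, the error tends to zero and the cost is at most $nc+O(n^{3/4})$. Letting $c$ decrease to $T(\mathcal E)$ sufficiently slowly with $n$ proves Eq. (11). $\square$
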